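# Reconstruction of Generic Linear-Threshold Networks at Any Sampling Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the reconstruction of a continuous-time linear-threshold network from samples of its full state, taken with an arbitrary period during which the input is constant. Slow sampling makes Euler discretizations inaccurate and causes aliasing in linear networks. We show that threshold crossings remove this obstruction. For almost every network with node-dependent time constants and self-loops, and for every period, the sampled map on an open set determines all parameters, provided the set meets a threshold of each node and at least one upper threshold. The proof rests on a new property of these networks: the successive points at which a trajectory crosses thresholds are algebraically independent. Given polynomially many suitably placed samples, the weights can then be read from the null vectors of explicit matrices. For small noise, a refinement attains an error linear in the noise, with a constant that depends on the network, the period, and the samples. For a common time constant, no self-loops, and a known saturation level, we prove generic uniqueness at each fixed period when the data cover the state box and meet a threshold of each node.

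**Index Terms:** Linear-threshold networks; system identification; aliasing; Ax–Schanuel theorem.

## I. Introduction

Neural mass models describe the firing rates of interacting populations of neurons. Their weights represent interactions that act continuously in time, but they must be inferred from samples. Wang and Cortés [1] gave an efficient method to do so for linear-threshold networks. They assume that the data obey the forward Euler discretization, which is accurate when the sampling period is much shorter than the time constant. Recordings are often slower. The experimental data in [1] are spaced 100 ms apart and functional imaging is slower still, whereas the cortical timescales reported in [2] range from about 50 to 350 ms. Between two samples, a network may then oscillate and cross its thresholds many times unobserved. We ask whether its weights are still determined, and whether they can be computed without searching over the unobserved crossings.

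### Literature review

The reconstruction methods in [1], [3] use Euler increments or derivatives of the firing rates. Continuous-time piecewise-linear networks are fitted to sampled data by numerical training in [4]. For linear systems, the non-uniqueness of the matrix logarithm creates aliases beyond a Nyquist rate, and excluding them requires prior restrictions [5], [6]. A nonlinear sampling theorem with a critical rate given by the Koopman spectrum appears in [7]. It concerns a nonparametric class of alternatives, so it does not settle the question for a given network model. For analytic parametric models, [8] bounds the number of experiments needed to separate distinguishable parameters, but does not decide which parameters are distinguishable.

Our starting point, that a vector field is preserved by its own flow, is classical. It is known as Julia's equation and is used for neural ODEs in [9]. A stochastic counterpart is used for estimation in [10]. The idea that thresholds carry information about weights is central to [1] and to the reverse engineering of feedforward ReLU networks [11]. Reducing the problem to linear algebra and one scalar search follows the strategy of [1]. Our main external tool is Ax's theorem on functional transcendence [12].

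### Statement of contributions

All results assume that every node is recorded and that the input is constant between samples. The first three concern an explicit full-measure set of networks with node-dependent time constants and self-loops. This set does not depend on the sampling period, and no stability is assumed.

First, we prove that the crossing points of a trajectory are algebraically independent, however many there are (Theorem IV.2). Second, we deduce that a linear equation involving only the sampled map has a one-dimensional solution space exactly when a threshold is crossed between the samples (Theorem IV.4). This gives uniqueness among *all* linear-threshold networks, under a condition that exact velocity measurements would need as well (Theorem IV.6). Third, for a network with $n$ nodes and $m$ inputs, we give an algorithm that uses $O(n^3(n+m))$ suitably placed samples and whose error is linear in sufficiently small noise (Theorem V.1). We do not bound its conditioning uniformly in the period or the network size.

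The model of [1], with a common time constant and no self-loops, lies outside this generic set, and the local result fails for it. We treat it by a separate, global argument that needs a known saturation level and data on the whole state box (Theorem IV.8).

### Notation

Let $[\xi]_0^s=\min\{\max\{\xi,0\},s\}$. We write $e_i$ for the $i$th unit vector, $[F,G]=FG-GF$, and $M^\dagger$ for the pseudoinverse. The symbol $D$ denotes the Jacobian with respect to the state. "Almost every" refers to Lebesgue measure.

## II. Problem Formulation

Consider $n\ge2$ nodes and $m\ge1$ inputs, with dynamics
$$\tau_i\dot x_i=-x_i+[d_i(x,u)]_0^s,\qquad d_i(x,u)=w_i^\top x+b_i^\top u. \tag{1}$$
Here $w_i^\top$ and $b_i^\top$ are the rows of $W$ and $B$, and $d_i$ is the *drive* of node $i$. The parameter $\theta=(\tau_1,\dots,\tau_n,W,B,s)$ ranges over the set $\Theta$ defined by $\tau_i>0$ and $s>0$. We put $z=(x,u)$ and write (1) as $\dot x=f_\theta(z)$.

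Node $i$ is *linear* if $0<d_i<s$, and *clipped* if $d_i<0$ or $d_i>s$. Its lower and upper *thresholds* are the hyperplanes $d_i=0$ and $d_i=s$. A *mode* assigns one of the three regimes to each node. We identify each of the $3^n$ modes with its affine vector field.

Fix a period $\delta>0$. The *sampled map* $\Phi_\theta(z)$ is the state at time $\delta$ when the initial state is $x$ and the input is held at $u$. A sample is a pair $(z,x^+)$ with $x^+=\Phi_\theta(z)$. As in [1], samples may come from different trajectories. Both $z$ and $x^+$ may be measured with arbitrary errors of norm at most $\bar\epsilon$.

**Problem 1.** Given samples with an arbitrary period $\delta$, identify $\theta$.

A trajectory is *clean* if it meets the thresholds one at a time and transversally. It then has finitely many crossings in bounded time. A point $z$ is *regular* if its trajectory on $[0,\delta]$ is clean and starts and ends off the thresholds. It is *informative* if, in addition, at least one crossing occurs. By the implicit function theorem, near a regular point the sequence of modes is constant and $\Phi_\theta(z)$ is analytic in $(\theta,z)$.

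## III. A Linear Equation for Parameter Identification

### A. Eliminating the trajectory between samples

The time-$\delta$ map of a flow commutes with its time-$t$ map. Differentiating at $t=0$ gives
$$D\Phi_\theta(z)\,f_\theta(z)=f_\theta(\Phi_\theta(z),u) \tag{2}$$
wherever $\Phi_\theta$ is differentiable. Suppose the trajectory of a regular point visits the modes $F_0,\dots,F_r$. Then the pair $(F_0,F_r)$ solves, near that point,
$$D\Phi_\theta(z)\,G(z)=G'(\Phi_\theta(z),u),\qquad G,G'\text{ affine}. \tag{3}$$
This equation is exact for every $\delta$. It is linear in the
$$N=2n(n+m+1)$$
coefficients of $(G,G')$, and the intermediate modes and crossing times are not among its unknowns. The difficulty is to show that its only solutions are the multiples of $(F_0,F_r)$.

### B. Nondegenerate networks

For a fixed input we use the coordinates $y=(x,1)$. An affine function is then a row vector, and an affine field is a square matrix whose last row is zero. A threshold is $H=\{\ell y=0\}$, where $\ell$ represents $d_i$ or $d_i-s$. Since $f_\theta$ is continuous, two modes adjacent across $H$ satisfy
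$$F'=F+a\ell,\qquad a=\pm e_i/\tau_i. \tag{4}$$

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of the state matrix $A$ of a mode $F$, and put $\lambda_0=0$. When these $n+1$ numbers are distinct, let $p_0,\dots,p_n$ and $v_0,\dots,v_n$ be dual bases of left and right eigenvectors of $F$. We take $p_0$ to be the constant function $1$, so that $v_0$ is the equilibrium of the affine field $F$.

**Assumption 1.** For every mode $F$ and all thresholds $\ell,\ell'$:

**a.** *[Spectrum]* $\lambda_1,\dots,\lambda_n$ are linearly independent over $\mathbb Q$;

**b.** *[Observability]* all coefficients in $\ell=\sum_{\alpha=0}^n\gamma_\alpha p_\alpha$ are nonzero;

**c.** *[Separation]* if $\ell$ and $\ell'$ belong to different nodes or levels, then $\ell'e^{tF}$ is not proportional to $\ell$ for any real $t$.

We call $\theta$ *generic* if Assumption 1 holds for almost every input $u$. This property does not involve $\delta$.

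**Proposition III.1** *(Validity of Assumption 1).* Almost every $\theta\in\Theta$ is generic.

*Proof.* Write $A=T^{-1}(-I+\Sigma W)$, where $T=\operatorname{diag}(\tau_i)$ and the diagonal matrix $\Sigma$ marks the linear nodes. For a nonzero integer vector $k$, the product of $\sum_{\alpha\ge1}k_\alpha\lambda_{\pi(\alpha)}$ over all permutations $\pi$ is a polynomial in $(T^{-1},W)$. It does not vanish identically at $W=0$. Hence **a** holds almost everywhere.

The pair $(A,w_i^\top)$ is observable when the $\tau_i$ are distinct and all entries of $W$ equal a small positive number. It is therefore observable almost everywhere, which gives $\gamma_\alpha=\ell v_\alpha\ne0$ for $\alpha\ge1$.

Fix such $(T,W)$ and any $s$, and regard $c=Bu$ as a free vector. The drives at the equilibrium of the mode are $d^*=(I-W\Sigma)^{-1}(c+W\sigma)$, where $\sigma$ lists the levels of the clipped nodes. This is an invertible affine function of $c$. Since $\gamma_0$ is $d_i^*$ or $d_i^*-s$, **b** holds for almost every $c$.

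If $\ell'e^{tF}=\kappa\ell$, then $\gamma_\alpha'e^{\lambda_\alpha t}=\kappa\gamma_\alpha$ for all $\alpha$. The equations for $\alpha=1,2$ do not involve $c$ and leave countably many pairs $(t,\kappa)$. For each pair, $\gamma_0'=\kappa\gamma_0$ confines $d^*$ to a null set. Hence **c** holds for almost every $c$. The map $B\mapsto Bu$ is onto for $u\neq0$, so Fubini's theorem completes the proof. ∎

**Remark III.2** *(Scope and consequences of Assumption 1).* The assumption forces distinct time constants and nonzero entries of $W$. It is compatible with Dale's law, since every strict sign pattern is an open set of parameters.

We use two consequences. First, **c** also holds for $\ell'=\ell$ and $t\neq0$. Otherwise $e^{\lambda_\alpha t}=1$ for all $\alpha$, contradicting **a**. Second, $\ell F$ is not proportional to $\ell$. Thus the tangency points and the intersections of thresholds lie in finitely many affine subspaces of codimension two. Since the flow is locally Lipschitz, their trajectories fill a null set. Almost every trajectory is therefore clean for all time. By Fubini's theorem in a flow box, so is the trajectory through almost every point of a threshold. □

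## IV. Identification at Any Sampling Period

### A. Independence of threshold crossings

In this subsection the input is fixed and Assumption 1 holds. Hyperplanes are complexified and functions are holomorphic germs.

Ax's theorem [12, Theorem 3] states the following. If germs $g_1,\dots,g_k$ in variables $\xi_1,\dots,\xi_d$ are linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(g_1,\dots,g_k,e^{g_1},\dots,e^{g_k})\ge k+\operatorname{rank}(\partial g/\partial\xi).$$
For all but countably many $c\in\mathbb C$, the hypothesis still holds after appending $c\xi_1,\dots,c\xi_d$, and the rank is then $d$. Discarding the $d$ new exponentials gives the form we need:
$$\operatorname{trdeg}_{\mathbb C(\xi)}\mathbb C(\xi,g_1,\dots,g_k,e^{g_1},\dots,e^{g_k})\ge k. \tag{5}$$

A *monomial* of a mode is a local branch of $p^\mu=\prod_{\alpha=1}^np_\alpha^{\mu[\alpha]}$, with $\mu\in\mathbb Q^n$.

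**Lemma IV.1** *(Monomials on a threshold).* Let $F$ be a mode and $H=\{\ell y=0\}$ a threshold.

**a.** If a nonzero affine function on $H$ is locally a constant multiple of $p^\mu$, then $\mu$ is zero or a unit vector.

**b.** Any $n$ or fewer monomials with distinct exponents are linearly independent on $H$.

**c.** If $F'=F+a\ell$ is adjacent to $F$, then some $p_\beta$ with $\beta\ge1$ is not proportional on $H$ to any left eigenvector of $F'$.

*Proof.* On $H$, the only linear relation among $p_0,\dots,p_n$ is $\sum\gamma_\alpha p_\alpha=0$. Hence any $n$ of them are independent there.

**a.** Since $n\ge2$, the restrictions of $p_1,\dots,p_n$ are nonconstant and pairwise nonproportional. Raise the identity to an integer power and use unique factorization of polynomials on $H$.

**b.** Divide a relation by one of its monomials. The remaining exponents, at most $n-1$ in number, are annihilated by some $\xi\neq0$. The relation is thus invariant under the flow $p_\alpha\mapsto e^{t\xi_\alpha}p_\alpha$. This flow is transversal to $H$ on a dense set, because $\sum_{\alpha\ge1}\gamma_\alpha\xi_\alpha p_\alpha$ is not identically zero on $H$. So the relation holds on an open subset of $\mathbb C^n$, where distinct monomials are independent.

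**c.** Choose $\beta$ with $p_\beta a\ne0$. Then $\beta\ge1$, because $p_0a=0$. Suppose $p_\beta+\kappa\ell$ is a left eigenvector of $F'$. Then $\kappa\ell F$ lies in the span of $p_\beta$ and $\ell$. Comparing coefficients shows that $\kappa\lambda_\alpha$ has the same value for all $\alpha\ne\beta$, so $\kappa=0$. But then $p_\beta F'=\lambda_\beta p_\beta+(p_\beta a)\ell$ is proportional to $p_\beta$, contradicting Assumption 1**b**. ∎

Consider a clean trajectory with consecutive crossings $y_1\in H_1,\dots,y_r\in H_r$, where $H_k=\{\ell_ky=0\}$. Thresholds and modes may repeat. Between $y_k$ and $y_{k+1}$, the trajectory spends a time $t_k$ in a mode $F_k$, whose spectral data we denote by $\lambda_{k,\alpha}$, $p_{k,\alpha}$, $v_{k,\alpha}$.

All $y_k$ and $t_k$ are analytic functions of $y_1\in H_1$, and each map $y_1\mapsto y_k$ is locally invertible. After a small move of the base point, we may thus assume that no $p_{j,\alpha}y_k$ vanishes. From $y_{k+1}=e^{t_kF_k}y_k$ we get
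$$e^{\lambda_{k,\alpha}t_k}=\frac{p_{k,\alpha}y_{k+1}}{p_{k,\alpha}y_k}. \tag{6}$$
Let $L_r$ be the complex span of $t_1,\dots,t_{r-1}$. Let $\Lambda_r\subset L_r$ be the rational span of the functions $\lambda_{k,\alpha}t_k$ with $k<r$. Let $K_r$ be the field of meromorphic germs that are algebraic over $\mathbb C(y_1,\dots,y_r)$. By (6), $e^g\in K_r$ for all $g\in\Lambda_r$.

**Theorem IV.2** *(Independence of crossings).* Under Assumption 1, the following hold for every clean trajectory and every number $r\ge1$ of consecutive crossings:

**a.** *[Times]* $1,t_1,\dots,t_{r-1}$ are linearly independent over $\mathbb C$;

**b.** *[Points]* no nonzero polynomial on $H_1\times\dots\times H_r$ vanishes identically at $(y_1,\dots,y_r)$;

**c.** *[Exponentials]* exponentials of elements of $L_r$ in distinct cosets of $\Lambda_r$ are linearly independent over $K_r$.

We use **b** as follows. *An identity among algebraic functions of $y_1,\dots,y_r$ that holds along trajectories remains true when the $y_k$ vary independently in their thresholds.* Indeed, a nonzero algebraic germ on $H_1\times\dots\times H_r$ satisfies a polynomial equation whose constant term is a nonzero polynomial. If the germ vanished along trajectories, so would that term.

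*Proof.* We first show that **a** implies **b** and **c**. Let $g_1,\dots,g_l\in L_r$, with $l\geq0$, be rationally independent modulo $\Lambda_r$. By **a** and Assumption 1**a**, these functions and the $n(r-1)$ functions $\lambda_{k,\alpha}t_k$, $\alpha\ge1$, are rationally independent modulo constants. By (5), they and their exponentials generate a field of transcendence degree at least $n(r-1)+l$ over $\mathbb C(y_1)$.

By (6), this field lies in the one generated over $\mathbb C(y_1)$ by the $(n-1)(r-1)$ coordinates of $y_2,\dots,y_r$, the $r-1$ times, and $e^{g_1},\dots,e^{g_l}$. These are exactly $n(r-1)+l$ generators, so they are algebraically independent. This proves **b**. For **c**, take $g_1,\dots,g_l$ to be a basis of the free abelian group that the given finitely many cosets generate. The given exponentials are then nonzero $K_r$-multiples of distinct Laurent monomials in $e^{g_1},\dots,e^{g_l}$, and hence independent.

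We prove **a** by induction, the case $r=1$ being trivial. Assume the theorem for the first $k$ crossings, and suppose that
$$t_k=c_0+g,\qquad g=c_1t_1+\dots+c_{k-1}t_{k-1}.$$
Writing $\ell_{k+1}=\sum\gamma_\alpha p_{k,\alpha}$, the condition $y_{k+1}\in H_{k+1}$ reads
$$\sum_{\alpha=0}^n\gamma_\alpha e^{\lambda_{k,\alpha}c_0}\,(p_{k,\alpha}y_k)\,e^{\lambda_{k,\alpha}g}=0. \tag{7}$$
If $g=0$, then $c_0>0$ and $\ell_{k+1}e^{c_0F_k}$ vanishes on $H_k$. This contradicts Assumption 1**c** and Remark III.2.

Otherwise, let $j\ge1$ be the smallest index with $c_j\ne0$. Put $\mathcal I=\{\alpha:\lambda_{k,\alpha}g\in\Lambda_k\}$, which contains $0$. By **c**, the terms of (7) indexed by $\mathcal I$ sum to zero. By **a**, for $\alpha\in\mathcal I$ and $j\le i<k$ there are $\mu_{\alpha,i}\in\mathbb Q^n$ with
$$c_i\lambda_{k,\alpha}=\sum_{\beta=1}^n\mu_{\alpha,i}[\beta]\,\lambda_{i,\beta}.$$
We have $\mu_{0,i}=0$. Since $c_j\neq0$, Assumption 1**a** shows that the vectors $\mu_{\alpha,j}$, $\alpha\in\mathcal I\setminus\{0\}$, are linearly independent. Substituting (6) gives
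$$\sum_{\alpha\in\mathcal I}C_\alpha\,p_j^{-\mu_{\alpha,j}}(y_j)=0, \tag{8}$$
where $C_\alpha$ is a nonzero constant times
$$(p_{k,\alpha}y_k)\;p_j^{\mu_{\alpha,j}}(y_{j+1})\prod_{j<i<k}\frac{p_i^{\mu_{\alpha,i}}(y_{i+1})}{p_i^{\mu_{\alpha,i}}(y_i)}. \tag{9}$$
By **b**, we may let $y_j,\dots,y_k$ vary independently. The $C_\alpha$ do not involve $y_j$, so (8) is a linear relation among distinct monomials on $H_j$. By Lemma IV.1**b**, $\mathcal I=\{0,\dots,n\}$ and this relation is unique up to scale. Since $C_0$ is constant, every $C_\alpha$ is constant.

Now vary only $y_{j+1}$ in (9). Apart from $p_j^{\mu_{\alpha,j}}(y_{j+1})$, the factors that involve $y_{j+1}$ form a monomial of $F_{j+1}$. This is also true when $j+1=k$. The vectors $\mu_{1,j},\dots,\mu_{n,j}$ are a basis of $\mathbb Q^n$. Hence each $p_{j,\beta}$ is, on $H_{j+1}$, a constant multiple of a monomial of $F_{j+1}$. By Lemma IV.1**a**, it is proportional there to a left eigenvector of $F_{j+1}$. This contradicts Lemma IV.1**c**. ∎

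**Corollary IV.3** *(No resonance).* Under Assumption 1, the time between two crossings of a clean trajectory is not locally constant as a function of the first crossing point. Moreover, the periodic trajectories that cross a threshold fill a null set.

*Proof.* The first claim follows from **a**. By **b**, the closing condition $y_r=y_1$ locally defines a proper analytic subset of $H_1$. The clean periodic trajectories pass through countably many such subsets, and the others fill a null set by Remark III.2. ∎

### B. Establishing the validity of the linear equation

**Theorem IV.4** *(One crossing suffices).* Let $\theta$ be generic, let $\delta>0$, and let $z$ be a regular point with modes $F_0,\dots,F_r$.

**a.** *[With a crossing]* If $r\ge1$, the solutions of (3) near $z$ are exactly the multiples of $(F_0,F_r)$.

**b.** *[Without a crossing]* If $r=0$, the solutions form a space of dimension at least $n$.

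*Proof.* For **b**, we have $D\Phi_\theta=e^{\delta A}$. Thus $G=G'=A^jF_0$ gives independent solutions for $j=0,\dots,n-1$.

For **a**, it suffices to prove $G=\kappa(u)F_0$ for each nearby input $u$ that satisfies Assumption 1. Indeed, the coefficients of $x$ then show that $\kappa$ is constant, and (3) determines $G'$ from $G$. So fix such a $u$.

*Step 1: separating the first and last segments.* Let $t_0$ be the time before the first crossing. Then $(t_0,y_1)$ are local coordinates for the initial state. Put
$$g=t_1+\dots+t_{r-1},\qquad t_r=\delta-t_0-g,\qquad M=e^{t_{r-1}F_{r-1}}\cdots e^{t_1F_1}.$$
Because $f_\theta$ is continuous, $D\Phi_\theta$ acts on tangent vectors as $e^{t_rF_r}Me^{t_0F_0}$. Equation (3) becomes
$$M\,e^{t_0F_0}Ge^{-t_0F_0}\,y_1=e^{-t_rF_r}G'e^{t_rF_r}\,y_r.$$
Decompose $G=\sum_\nu G_\nu$ and $G'=\sum_\nu G'_\nu$, where $[F_0,G_\nu]=\nu G_\nu$ and $[F_r,G'_\nu]=\nu G'_\nu$. None of $M$, $g$, $y_r$ depends on $t_0$. Comparing the coefficients of $e^{\nu t_0}$ gives
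$$MG_\nu y_1=e^{\nu(g-\delta)}G'_\nu y_r. \tag{10}$$

*Step 2: reduction to the first crossing.* We claim that some matrix $\widetilde G$ agrees with $G_\nu$ on $H_1$ and satisfies $[F_1,\widetilde G]=\nu\widetilde G$. If $r=1$, take $\widetilde G=e^{-\nu\delta}G'_\nu$. If $G_\nu$ vanishes on $H_1$, take $\widetilde G=0$.

In the remaining case, (6) and (10) give $e^{\nu g}\in K_r$. Hence $\nu g\in\Lambda_r$ by Theorem IV.2**c**. By Theorem IV.2**a**, for each $k=1,\dots,r-1$ we can write $\nu=\sum_\beta\mu_k[\beta]\lambda_{k,\beta}$ with $\mu_k\in\mathbb Q^n$. So (6) turns (10) into an algebraic identity in the crossing points. This identity expresses $e^{-\nu t_1}e^{t_1F_1}G_\nu y_1$ in terms of $y_2,\dots,y_r$ alone. Apply $p_{1,\alpha}$ and vary only $y_1$, as Theorem IV.2**b** permits. We obtain constants $c_\alpha$ with
$$p_{1,\alpha}G_\nu=c_\alpha\,p_{1,\alpha}\,p_1^{-\mu_1}\quad\text{on }H_1.$$
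The left side is affine. If $c_\alpha\ne0$, Lemma IV.1**a** shows that the monomial on the right is some $p_{1,\beta(\alpha)}$. Comparing exponents gives $\lambda_{1,\alpha}-\lambda_{1,\beta(\alpha)}=\nu$. The matrix $\widetilde G=\sum_{c_\alpha\neq0}c_\alpha v_{1,\alpha}p_{1,\beta(\alpha)}$ proves the claim.

*Step 3: a single crossing.* Write $\ell=\ell_1$, $F_1=F_0+a\ell$, and $\widetilde G=G_\nu+\tilde a\ell$. Subtract the commutator relations of $\widetilde G$ and $G_\nu$, and restrict to $\ker\ell$. The result is $a\ell G_\nu=\tilde a\ell F_0$ on $\ker\ell$. Since $a\ne0$, there are scalars $\kappa,\rho$ such that, in the eigenbasis of $F_0$,
$$\ell G_\nu=\kappa\ell F_0+\rho\ell=\sum_{\alpha=0}^n\gamma_\alpha(\kappa\lambda_\alpha+\rho)p_\alpha. \tag{11}$$
The right side has either no nonzero coefficient or at least $n\ge2$ of them.

By Assumption 1**a**, the differences $\lambda_\alpha-\lambda_\beta$ with $\alpha\ne\beta$ are distinct. If $\nu\ne0$ and $G_\nu\ne0$, then $G_\nu$ is a multiple of a single $v_\alpha p_\beta$. In that case $\ell G_\nu$ has exactly one nonzero coefficient, which is impossible. Hence $G=G_0=\sum g_\alpha v_\alpha p_\alpha$, with $g_0=0$ because the last row of $G$ is zero. Now (11) gives $g_\alpha=\kappa\lambda_\alpha+\rho$. Thus $\rho=0$ and $G=\kappa F_0$. ∎

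### C. Uniqueness of the parameters

To separate $\tau_i$ from the self-loop of node $i$, the data must show that node in two regimes.

**Assumption 2.** The open set $O\subset\mathbb R^{n+m}$ contains informative points $z_0,\dots,z_n$, not necessarily distinct, such that:

**a.** for $i\ge1$, node $i$ is linear at one end of the trajectory of $z_i$ on $[0,\delta]$ and clipped at the other;

**b.** some node is clipped at level $s$ at one end of the trajectory of $z_0$.

We write $O_i\subset O$ for a ball of regular points around $z_i$ that share its sequence of modes.

**Lemma IV.5** *(Validity of Assumption 2).* Let $\theta$ be generic. If the open set $O$ meets a threshold of each node and at least one upper threshold, then Assumption 2 holds for every $\delta>0$.

*Proof.* Let $O$ meet a threshold $H$ of node $i$. Choose a point of $H\cap O$ whose input satisfies Assumption 1 and whose trajectory is clean. By Corollary IV.3, a small move within $H$ ensures that its state at time $\delta$ is off the thresholds. Nearby points on the two sides of $H$ are then regular and have the same final mode. Node $i$ starts linear on one side and clipped on the other, so one side gives $z_i$. If $H$ is an upper threshold, then on one side node $i$ is at level $s$ at exactly one end. That side gives $z_0$. ∎

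**Theorem IV.6** *(No aliasing).* Let $\theta$ be generic, let $\delta>0$ be arbitrary, and let $O$ satisfy Assumption 2.

**a.** *[Uniqueness]* If $\theta'\in\Theta$ and $\Phi_{\theta'}=\Phi_\theta$ on $O$, then $\theta'=\theta$. The network $\theta'$ need not be generic.

**b.** *[Sensitivity]* If the derivative $\partial\Phi_\theta$ in some parameter direction vanishes on $O_0\cup\dots\cup O_n$, then that direction is zero.

*Proof.* **a.** Identity (2) for $\theta'$ holds on $O_i$. On some smaller ball, $f_{\theta'}$ is affine near both ends of the sampling interval. By Theorem IV.4, $f_{\theta'}=\kappa_if_\theta$ near both ends. Here $\kappa_i\ne0$, since otherwise $\Phi_\theta$ would fix an open set of informative points, contrary to Corollary IV.3.

Let $i\ge1$. At the end where node $i$ of $\theta$ is linear, the $i$th component depends on the other states. So node $i$ of $\theta'$ is linear there too, and
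$$(d_i'-x_i)/\tau_i'=\kappa_i(d_i-x_i)/\tau_i.$$
At the other end, the component does not depend on the other states. So node $i$ of $\theta'$ is clipped there, and $1/\tau_i'=\kappa_i/\tau_i$. It follows that $d_i'=d_i$.

The node at level $s$ for $O_0$ gives $s'=s$. The relation $f_{\theta'}=\kappa_0f_\theta$ then gives $\tau_j'=\tau_j/\kappa_0$ for all $j$. Thus the flow of $\theta$ takes the same values on $O$ at times $\delta$ and $\kappa_0\delta$. If $\kappa_0\ne1$, all trajectories from $O$ are periodic, contrary to Corollary IV.3.

**b.** Differentiate (2) in the given direction. The terms containing $\partial\Phi_\theta$ and $D\partial\Phi_\theta$ vanish. Hence the affine pieces of $\partial f_\theta$ at the two ends solve (3), and $\partial f_\theta=\kappa_if_\theta$ there. The clipped and linear components of node $i$ give $\partial(1/\tau_i)=\kappa_i/\tau_i$ and $\partial d_i=0$. The ball $O_0$ gives $\partial s=0$ and $\kappa_i=\kappa_0$ for all $i$. The direction is therefore a rescaling of time, so $\partial\Phi_\theta=\kappa_0\delta f_\theta(\Phi_\theta,u)$. This forces $\kappa_0=0$. ∎

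**Remark IV.7** *(Comparison with exact velocities).* Let $O$ be connected, with states in $[0,s]^n$. Then the condition of Lemma IV.5 is necessary for identifying $\theta$ from the values of $f_\theta$ on $O$. A node that is always clipped hides its weights. A node that is always linear confounds $\tau_i$ with its weights. If no drive reaches $s$, then $s$ can be increased. So for a generic network, any such region that suffices with exact velocities also suffices at every sampling period. □

### D. Networks with a common time constant

Let $\Theta_0$ be the class of [1] with a known saturation level: all $\tau_i$ equal an unknown $\tau$, the diagonal of $W$ is zero, and $s$ is fixed. Theorem IV.4 fails in this class (Section VI-B), but uniqueness holds when the data cover the state box.

**Theorem IV.8** *(Common time constant).* Fix $\delta>0$ and a nonempty open convex set $U\subset\mathbb R^m$, and put $O=(0,s)^n\times U$. For almost every $\theta\in\Theta_0$ such that $O$ meets a threshold of each node:

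**a.** no other network in $\Theta_0$ has the same sampled map on $O$;

**b.** no nonzero direction in $\Theta_0$ makes $\partial\Phi_\theta$ vanish at all regular points of $O$.

The proof is in the Appendix. Here the exceptional null set may depend on $\delta$ and $U$.

## V. Algorithm and Measurement Noise

Suppose that balls $O_0,\dots,O_n$ as in Assumption 2 are available, together with a compact interval of positive numbers containing $\tau_1$. In each ball take $N$ *base samples*. For each base sample at $(x,u)$, take $n$ further samples at $(x+he_j,u)$, $j=1,\dots,n$, where $h>0$.

**Algorithm 1: Reconstruction from null vectors**

1. Estimate $D\Phi_\theta$ at each base sample by finite differences.
2. For each ball, stack the equations (3) at its base samples into an $nN\times N$ matrix. Compute a right singular vector $(G,G')$ for the smallest singular value.
3. For $O_i$, $i\ge1$, consider the $i$th components of $G$ and $G'$. Let $C$ be the one whose coefficients on $x_j$, $j\ne i$, have the smaller norm, and let $R$ be the other. If $-\rho$ is the coefficient of $x_i$ in $C$, take $d_i$ to be the linear part of $x_i+R/\rho$. This gives $W$ and $B$.
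4. For one base sample in $O_0$, find the node $j$ and the end with the largest drive. In the corresponding component of $G$ or $G'$, divide the constant term by minus the coefficient of $x_j$. This gives $s$.
5. For one base sample $z$ in $O_1$, take $1/\tau_j$ proportional to $G_j(z)/([d_j(z)]_0^s-x_j)$.
6. Search over $\tau_1$ on a grid of spacing $h$ to minimize the prediction error of that sample. Call the resulting parameter $\theta_0$.
7. Let $E(\vartheta)$ stack the residuals $\Phi_\vartheta(z)-x^+$ of all measured base samples. Put $P=(\partial E/\partial\vartheta)(\theta_0)^\dagger$ and iterate $\theta_{l+1}=\theta_l-PE(\theta_l)$.

**Theorem V.1** *(Properties of Algorithm 1).* Let $\theta$ be generic, let $\delta>0$, and let Assumption 2 hold. For almost every choice of base points there exist $\eta,\zeta>0$ such that the following hold whenever $h+\bar\epsilon/h\le\eta$:

**a.** *[Initial estimate]* $\|\theta_0-\theta\|\le\zeta(h+\bar\epsilon/h)$;

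**b.** *[Identification]* $\|\theta_l-\theta\|\le\zeta(\bar\epsilon+2^{-l})$ for all $l\ge0$;

**c.** *[Complexity]* the algorithm uses $(n+1)^2N$ samples. Steps 1–5 use neither $\delta$ nor simulation, and their cost is dominated by $n+1$ singular value decompositions of size $nN\times N$. Step 6 simulates $O(1/h)$ trajectories. Step 7 computes one sensitivity matrix and simulates $(n+1)N$ trajectories per iteration.

The constants $\eta$ and $\zeta$ depend on $\theta$, $\delta$, the base points, and the search interval.

*Proof.* Consider a space of analytic vector-valued functions on a ball, of dimension at most $N$. For almost every choice of $N$ points, a member that vanishes at all of them vanishes identically. Indeed, while a nonzero member survives, almost every further point lowers the dimension of the surviving subspace.

Apply this fact to the residuals of (3) and to the parameter derivatives of $\Phi_\theta$, noting that $\dim\Theta\le N$. By Theorem IV.4, each exact matrix in step 2 has a one-dimensional kernel. By Theorem IV.6**b**, the exact derivative $\partial E/\partial\vartheta$ at $\theta$ is injective. For almost every choice, the point used in steps 5 and 6 also gives nonzero denominators and, by Corollary IV.3, is not periodic.

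**a.** Put $e=h+\bar\epsilon/h$. The computed matrices are within $O(e)$ of the exact ones. Their singular vectors are therefore within $O(e)$ of the exact null vectors, up to sign. For an exact null vector, the two components in step 3 are
$$C=\kappa(\sigma_i-x_i)/\tau_i,\qquad R=\kappa(d_i-x_i)/\tau_i,$$
with $\sigma_i\in\{0,s\}$. The largest drive in step 4 exceeds $s$. Hence steps 3–5 return the true $W$, $B$, $s$, and ratios $\tau_j/\tau_1$. Their selections remain valid under small perturbations and their formulas are locally Lipschitz, so the error is $O(e)$.

With these quantities exact, a trial value $c$ for $\tau_1$ predicts the true state at time $\delta\tau_1/c$. The trajectory is not periodic and its velocity is nonzero. By compactness, the prediction error is at least a positive multiple of $|c-\tau_1|$. The flow is Lipschitz in the data and parameters on compact sets, so the grid minimizer is within $O(e)$ of $\tau_1$.

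**b.** By injectivity and continuity of the derivative, there is a ball around $\theta$ on which $\|I-P\,\partial E/\partial\vartheta\|\le1/2$, with $P$ bounded, once $\eta$ is small. Since $\|E(\theta)\|=O(\bar\epsilon)$,
$$\|\theta_{l+1}-\theta\|\le\tfrac12\|\theta_l-\theta\|+O(\bar\epsilon).$$
For small $\eta$ the iterates stay in this ball, and **b** follows by induction.

**c.** This follows by counting the operations in each step. ∎

Linear dependence on the noise does not require designed samples. The next result covers random data, without a claim of computational efficiency.

**Proposition V.2** *(Random samples).* Let $\theta$ and $O$ satisfy the conclusions of Theorem IV.6 or IV.8. Let $\mathcal K$ be a compact subset of the corresponding class that contains $\theta$. Draw $T_d$ independent points from a distribution that gives positive probability to every nonempty open subset of $O$. There are $C,c,\zeta>0$ such that the following holds with probability at least $1-Ce^{-cT_d}$. For every $\bar\epsilon\ge0$ and all measurement errors bounded by $\bar\epsilon$, any $\hat\theta\in\mathcal K$ that minimizes the largest sample residual satisfies $\|\hat\theta-\theta\|\le\zeta\bar\epsilon$.

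*Proof.* By conclusion **b**, finitely many regular points give an injective stacked derivative. Hence, for some $c_1>0$,
$$\max_k\|\Phi_\vartheta(z_k)-\Phi_\theta(z_k)\|\ge c_1\|\vartheta-\theta\| \tag{12}$$
for $\vartheta$ in an open ball around $\theta$, provided that a small neighborhood of each of these points contains a sample $z_k$. By conclusion **a** and compactness, finitely many further open subsets of $O$ separate $\theta$ uniformly from the rest of $\mathcal K$. After decreasing $c_1$, (12) holds on $\mathcal K$ whenever each of these finitely many sets contains a sample. This event has the stated probability.

The maps $\Phi_\vartheta$, $\vartheta\in\mathcal K$, have a common Lipschitz constant $L$. The largest residual of $\theta$, and hence of $\hat\theta$, is at most $(L+1)\bar\epsilon$. Thus $c_1\|\hat\theta-\theta\|\le2(L+1)\bar\epsilon$. ∎

## VI. Examples

### A. Aliasing without threshold crossings

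Suppose a generic network has an equilibrium at which all nodes are linear, and that $A=T^{-1}(W-I)$ has a pair of nonreal eigenvalues. For an integer $k\ne0$, shift this pair by $\pm2\pi\mathrm ik/\delta$ and keep the eigenvectors. This gives a real matrix $A'\ne A$ with $e^{\delta A'}=e^{\delta A}$. Put
$$W'=I+TA',\qquad B'=(I-W')(I-W)^{-1}B.$$
For nearby inputs, the two networks have the same equilibrium and the same drives there. Their sampled maps therefore agree on a neighborhood, although their vector fields differ. Small fluctuations around rest thus leave the dynamics ambiguous.

### B. Failure of the local result for equal time constants

Take $n=2$, $m=1$, $\tau_1=\tau_2=s=1$, $d_1=u-4x_2$, and $d_2=-x_1-u$. Let $\delta>\ln3$ and start near $(x_1,x_2,u)=(1/2,3/4,2)$. Node 2 stays clipped at zero, and node 1 crosses both of its thresholds. Integration gives
$$x_1^+=1+e^{-\delta}x_1-4e^{-\delta}x_2\ln\frac u{u-1},\qquad x_2^+=e^{-\delta}x_2.$$
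The constant fields $G=e_1$ and $G'=e^{-\delta}e_1$ solve (3). Hence Theorem IV.4**a** needs a nondegeneracy hypothesis.

## VII. Conclusions

For generic, fully observed linear-threshold networks whose thresholds are visited by the data, no sampling period is too long for exact identification. A single crossing between samples makes the initial and final vector fields the unique solution, up to scale, of a linear equation. This yields an algorithm that needs no search over switching sequences and whose error is linear in small noise. Open questions include explicit bounds on how the error constant grows with the period, the extension to sparse connectivity, and an efficient algorithm for samples in arbitrary positions.

## Appendix

*Proof of Theorem IV.8.* Put $\Psi(z)=(\Phi_\theta(z),u)$. This is a bi-Lipschitz map that sends $O$ into itself. Call a network in $\Theta_0$ *admissible* if:

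1. no mode's state matrix has an eigenvalue on the imaginary axis;
2. all $w_i$ are nonzero, the thresholds are distinct, and for almost every $u$ no mode has its equilibrium on a threshold;
3. no iterate $\Psi^k$, $k\ge1$, maps a nonempty open piece of a threshold into that threshold.

Conditions 1 and 2 fail only on proper algebraic sets, as one sees from small $W$ and generic $B$. They imply that $\ell F$ is not proportional to $\ell$. Indeed, evaluation at an equilibrium would give $\ell F=0$, and hence $w_i=0$. As in Remark III.2, almost every point of a threshold has a clean trajectory. Fix a countable dense set of such points. Each has countably many crossing times, and these scale with $\tau$. So for given $(W,B)$, condition 3 fails for only countably many $\tau$. Almost every network is therefore admissible.

*Step 1: invariant fields.* Let $\theta,\theta'$ be admissible, possibly equal, with the same sampled map on $O$. Let $v$ be affine on each cell cut out of $O$ by their thresholds, and suppose $D\Phi_\theta\,v=v\circ\Psi$ almost everywhere. We claim that $v$ is continuous, and that $v=0$ if it vanishes on a nonempty open set.

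Suppose $v$ jumps along an open piece $Q$ of a threshold. Near almost every point of $Q$, each $\Psi^k$ is a $C^1$ diffeomorphism, because the trajectory of the network that owns this threshold is clean. Invariance then forces $\Psi^k(Q)$ to lie in the union of the thresholds, for every $k$. By the pigeonhole principle and Baire's theorem, two different iterates map a smaller piece into the same threshold. By invariance of domain, this contradicts condition 3.

For the second claim, consider the field that equals $f_\theta$ on the cells where $v\equiv0$ and is zero elsewhere. It is also invariant, hence continuous. The zeros of $f_\theta$ have codimension $n\ge2$. So either all cells or none have $v\equiv0$.

*Step 2: admissible alternatives.* Now let $O$ meet a threshold of each node of $\theta$, and write $f=f_\theta$, $g=f_{\theta'}$. The zero diagonal gives $\det D\Phi_\theta=e^{-n\delta/\tau}$, so $\tau'=\tau$. By (2), $f$ and $g$ are invariant, and so is their Lie bracket $Dg\,f-Df\,g$. By Step 1, the bracket is continuous.

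Let $H$ be a threshold of node $i$ of $\theta$ that meets $O$. Across $H$, the Jacobians $Df$ and $Dg$ jump by $aw_i^\top$ and $a'w_i^\top$. Here $a$ is a nonzero multiple of $e_i$, and $a'=0$ unless $H$ is a threshold of $\theta'$. Continuity of the bracket gives
$$a'\,(w_i^\top f)=a\,(w_i^\top g)\quad\text{on }H\cap O.$$
If $a'=0$, then $g$ is tangent to $H$ and $\Psi(H\cap O)\subset H$, contrary to condition 3. Since $w_i^\top f$ is not identically zero on $H\cap O$, the vector $a'$ is a nonzero multiple of $e_i$. So $H$ is a threshold of node $i$ of $\theta'$. Lower thresholds contain the origin and upper ones do not. Hence $d_i'=\kappa_id_i$ with $\kappa_i\neq0$, and $\kappa_i=1$ if the upper threshold of node $i$ meets $O$.

By Brouwer's theorem and condition 2, $\theta$ has an equilibrium $z^*\in[0,s]^n\times U$ off its thresholds. Passing to the limit in (2) gives $e^{\delta A}g(z^*)=g(z^*)$, so $g(z^*)=0$ by condition 1. There are three cases:

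- If node $i$ is linear at $z^*$, this gives $\kappa_i=1$.
- If $d_i(z^*)<0$, it gives $\kappa_i>0$.
- If $d_i(z^*)>s$, convexity shows that the upper threshold meets $O$, so $\kappa_i=1$.

Thus $g=f$ near $z^*$, and on all of $O$ by Step 1. Each node is linear somewhere in $O$, so $\theta'=\theta$.

*Step 3: sensitivity.* Suppose $\partial\Phi_\theta=0$ at all regular points of $O$. The determinant gives $\partial\tau=0$. Differentiating (2) shows that $v=\partial f_\theta$ is invariant, hence continuous. Its $i$th component is $\partial d_i/\tau$ where node $i$ is linear and zero elsewhere. So the linear function $\partial d_i$ vanishes on a threshold of node $i$, and is therefore a multiple of $d_i$. As above, $v(z^*)=0$. This gives $\partial d_i=0$ for the nodes that are linear at $z^*$. Hence $v$ vanishes near $z^*$, and on $O$ by Step 1. This proves **b**.

*Step 4: inadmissible alternatives.* For a finite tuple $Z$ of points of $O$, the map $S_Z(\vartheta)=(\Phi_\vartheta(z))_{z\in Z}$ is locally Lipschitz. It sends the null set $\mathcal N$ of inadmissible networks to a set of zero Hausdorff measure in dimension $\dim\Theta_0$. By Step 3, each admissible $\theta$ under consideration has a neighborhood on which some $S_Z$ is bi-Lipschitz. Countably many such neighborhoods cover these networks. In each one, the networks with an inadmissible alternative lie in the preimage of $S_Z(\mathcal N)$, which is null. Together with Step 2, this proves **a**. ∎
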